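# Sharp well-posedness and boundary criteria for constrained stochastic differential equations and application to solar power forecasts without thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forecast-driven stochastic differential equation (SDE) with a time-dependent upper bound introduced by Ben Chaabane, Kebaier, Scavino and Tempone. Their main theorem gives sufficient conditions for well-posedness and for non-attainment of the boundaries when the mean-reversion speed is bounded. We remove that bound, let the forecast touch the boundaries on an arbitrary closed set of times, and prove that the remaining conditions are necessary and sufficient. We then treat the diffusion coefficient $x^\beta(h_t-x)^\gamma$. For $1/2<\beta<1$, we obtain an exact integral test for hitting zero at a given time. A test on time intervals locates the critical noise level up to a factor depending only on $\beta$. We also find the optimal non-attainment condition that depends only on the distribution of the inward drift. As an application, the solar power model needs no thresholding of the forecast, and thresholding at level $\varepsilon$ changes its solution by at most $2\varepsilon h_t$ in $L^1$.

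## 1 Introduction

Renewable power production lies between zero and a physical ceiling, and a probabilistic forecast has to respect both limits. It also matters whether the model reaches them. For instance, a likelihood written with transition densities presupposes that the boundaries carry no mass.

Badosa et al. (2018) modeled the clear sky index by an SDE with constant reversion speed and diffusion coefficient proportional to $x^\beta(1-x)^\gamma$. Caballero et al. (2021) introduced a Jacobi-type model that tracks the derivative of the forecast. Ben Chaabane et al. (2023) added a time-dependent upper bound. Their Theorem 2.1 gives sufficient conditions for a unique strong solution that avoids the boundaries. It requires a bounded reversion speed, which they obtain by thresholding the forecast. They suggest general exponents $\beta,\gamma$ as a direction for further study. More recently, Guasoni and Mayerhofer (2026) gave a sufficient non-attainment condition for autonomous diffusions on the simplex, and Yoshioka (2026) studied square-root bridges with the singular reversion speed $r/(T-t)$.

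More is known for the square-root diffusion of Feller (1951) on the half-line, because it has the branching property. Foucart and Uribe Bravo (2014) described its zero set as a random cutout. The closest result for irregular coefficients is due to Hong and Mytnik (2026, Proposition 3.5). They show that zeros occur with positive probability if the left averages of the immigration rate stay below half of Feller's threshold on a set of positive measure. The equations considered here have no branching property.

Our first contribution is a necessary and sufficient form of the theorem of Ben Chaabane et al. (2023), with no growth restriction on the reversion speed. The second is a set of boundary criteria for $\beta>1/2$. In that range, Feller's test shows that any positive constant inward drift prevents attainment. The difficulty comes from the times at which the drift degenerates, and these may form an arbitrary closed set. We handle them with supermartingales and submartingales built over dyadic time scales.

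Section 2 presents the model and the first theorem. Section 3 gives the criteria for general exponents, Section 4 applies the results to thresholding, and Section 5 concludes. The main proofs are in Appendices A–D.

## 2 Constrained stochastic differential equation model with unbounded reversion speed

Let the forecast $p$ and the upper bound $h$ be continuous on $[0,T]$, with $0\le p\le h$. Set
$$G=\{t\in[0,T]:0<p_t<h_t\},\qquad G^+=G\setminus\{0\}.$$
We assume throughout:

**(H)** On every compact interval in $G$, the functions $p$ and $h$ are absolutely continuous and the reversion speed $\theta\ge0$ is integrable.

Nothing is assumed about the growth of $\theta$ near the boundary of $G$. Fix $\beta,\gamma\in[1/2,1]$ and $\sigma>0$, and consider
$$dX_t=\big(\dot p_t-\theta_t(X_t-p_t)\big)dt+\sqrt{2\sigma}\,X_t^\beta(h_t-X_t)^\gamma\,dW_t. \tag{1}$$
The model of Ben Chaabane et al. (2023) has $\beta=\gamma=1/2$ and $\sigma=\alpha\theta_0$. We take $X_0=x_0\in(0,h_0)$ if $0\in G$, and $x_0=p_0$ otherwise.

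A *solution* is an adapted process, continuous on $[0,T]$, such that

- $0\le X\le h$;
- equation (1) holds on every compact interval in $G$;
- $X=p$ outside $G$.

The last property is automatic for a process with values in $[0,h_t]$ and mean $p_t$.

The inward drifts at the lower and upper boundaries are
$$a_t=\dot p_t+\theta_tp_t,\qquad \bar a_t=\dot h_t-\dot p_t+\theta_t(h_t-p_t).$$
The process $h-X$ solves (1) with forecast $h-p$, noise $-W$, and $\beta,\gamma$ exchanged. Hence every statement about the lower boundary has a counterpart for the upper one, with $\bar a$ in place of $a$.

**Theorem 2.1.**

(i) *Suppose that*
$$a_t\ge0\quad\text{and}\quad \bar a_t\ge0\qquad\text{for a.e. }t\in G. \tag{A}$$
*Then there is a pathwise unique strong solution, and $\mathbb EX_t=p_t$ if $x_0=p_0$. Conversely, if a solution with $x_0=p_0$ exists, then (A) holds.*

(ii) *Assume (A) and $\beta=1/2$. Then $X>0$ on $G$ almost surely if and only if $a\ge\sigma h^{2\gamma}$ a.e. on $G$. In particular, for $\beta=\gamma=1/2$, we have $0<X<h$ on $G$ almost surely if and only if*
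$$a_t\ge\sigma h_t\quad\text{and}\quad\bar a_t\ge\sigma h_t\qquad\text{for a.e. }t\in G. \tag{A$'$}$$

Remark: With $q=p/h$, we have $a/h=\dot q+(\theta+\dot h/h)q$ and $(a+\bar a)/h=\theta+\dot h/h$. Thus (A) and (A′) are the conditions of Ben Chaabane et al. (2023), required only almost everywhere and without their upper bound on $\theta+\dot h/h$. Their existence statement also permits initial data on the boundary. Lemma A.1 covers that case.

Remark: If (A) holds and $\beta=1$, then $X>0$ on $G$ with no further condition. Indeed, variation of constants gives $X_t=\mathcal E_t(X_s+\int_s^ta_u\mathcal E_u^{-1}du)$ with $\mathcal E>0$. A zero at $t$ would force $X$ and $a$ to vanish on the earlier part of the component of $G$ containing $t$. Then $p$ is nonincreasing there, so $X$ enters the component at a positive value, a contradiction.

## 3 Boundary attainment for the generalized diffusion coefficient

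In this section we assume (A) and $1/2\le\beta<1$. Define
$$\nu=\frac1{2(1-\beta)}\ge1,\qquad f_t=\frac{a_t}{(\sigma h_t^{2\gamma})^{\nu}},\qquad \psi(x)=\min(x,x^{1/\nu}).$$
We will use that $2\beta=2-1/\nu$ and
$$L^{1/\nu}\psi(x)\le\psi(Lx)\le L\psi(x)\qquad(L\ge1,\ x\ge0). \tag{2}$$

### 3.1 Tests at a fixed time and on an interval

Let $J\subset G^+$ be a nondegenerate compact interval. Choose an integer $k_0\ge0$ such that $J'=[\min J-2^{-k_0},\max J]\subset G^+$. For $t\in J$, $s\le t$ and $k\ge k_0$, set $B_k(t)=[t-2^{-k},t-2^{-k-1})$ and
$$\xi_k(s,t)=2^{k\nu}\int_{B_k(t)\cap(-\infty,s]}f_u\,du,\qquad S(s,t)=\sum_{k\ge k_0}\psi\big(\xi_k(s,t)\big).$$
We write $\xi_k(t)=\xi_k(t,t)$. The sum $S(s,t)$ measures how strongly the drift received before time $s$ opposes a zero at time $t$.

Call $\lambda>0$ *admissible* if there are a probability measure $\mu$ on $J$ and a constant $C$ such that
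$$\mu([s,t])\le Ce^{-\lambda S(s,t)}\qquad\text{for all }t\in J,\ s\le t. \tag{3}$$
Let $\Lambda(J)\in[0,\infty]$ be the supremum of the admissible $\lambda$, with $\sup\emptyset=0$. A change of $k_0$ alters $S$ by a bounded amount, so it does not affect $\Lambda(J)$.

**Theorem 3.1.**

(i) *For $t\in G^+$, we have $\mathbb P(X_t=0)>0$ if and only if*
$$\int_{t-\delta}^t\frac{a_u}{(t-u)^{\nu}}\,du<\infty\quad\text{for small }\delta>0. \tag{4}$$

(ii) *There are constants $0<c_\beta\le C_\beta<\infty$, depending only on $\beta$, with the following properties. If $\Lambda(J)<c_\beta$, then $X$ almost surely has no zero in $J$. If $\Lambda(J)>C_\beta$, then $X$ has a zero in $J$ with positive probability.*

Remark: Testing attainability by measures on the time axis is an idea from potential theory. Kahane (1990) used it for random coverings. The use of the first hitting distribution as a test measure is also classical; see Benjamini et al. (1995). What is specific to (1) is the functional $S$ and the two matching estimates for it.

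Fix $p,h,\theta$ and multiply $\sigma$ by $L\ge1$. By (2), the index $\Lambda(J)$ is multiplied by a factor between $L$ and $L^\nu$. If $0<\Lambda(J)<\infty$, Theorem 3.1 therefore decides attainability for all $\sigma$ outside an interval whose endpoints have ratio at most $C_\beta/c_\beta$. The same scaling gives two exact statements.

**Corollary 3.2.** *Zero is unattainable in $J$ for every $\sigma>0$ if and only if $\Lambda(J)=0$. It is attainable in $J$ for every $\sigma>0$ if and only if $\Lambda(J)=\infty$.*

### 3.2 The optimal condition on the distribution of the drift

Let $D(u)=|\{t\in J':f_t\le u\}|$, where $|\cdot|$ denotes Lebesgue measure.

**Theorem 3.3.** *Let $1/2<\beta<1$, and set $0^{1-\nu}=\infty$. If*
$$\int_0^1D(u)^{1-\nu}\,du=\infty, \tag{5}$$
*then $\Lambda(J)=0$, so $X$ almost surely has no zero in $J$. If the integral is finite, there are data satisfying (H) and (A), with the same function $D$, for which $\mathbb P(X_{\max J}=0)>0$.*

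For example, (5) holds when $D(u)\le Cu^{1/(\nu-1)}$, wherever the small values of $f$ are located.

**Corollary 3.4.** *Let $1/2<\beta<1$. Let $\Sigma$ be the set of times in $G^+$ with no neighborhood on which $a$ is essentially bounded away from zero. If $\Sigma$ is countable, then $X>0$ on $G$ almost surely if and only if the integral in (4) diverges at every $t\in\Sigma$.*

*Proof.* Countably many intervals satisfying (5) cover $G^+\setminus\Sigma$. Apply Theorem 3.3 to these intervals and Theorem 3.1(i) to the points of $\Sigma$. ∎

Remark: Every integrable $a\ge0$ arises from some data. Take
$$h\equiv1,\qquad\theta=a+1,\qquad\dot p=a-\theta p,\qquad p_0=1/2. \tag{6}$$
Then $\bar a=1$ and $G=[0,T]$.

Remark: Countability cannot be dropped from Corollary 3.4. Let $T=2$, let $\mathcal C$ be the middle-third Cantor set in $J=[1,2]$, and take $a_t=\operatorname{dist}(t,\mathcal C)^{\nu-1}$ in (6).

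Every interval of length $r\le1$ contains one of length $cr$ at distance at least $cr$ from $\mathcal C$. Hence the $\xi_k(t)$ are bounded below by a positive constant, and (4) fails at every time. Also, (3) implies $\mu([s,t])\le C(t-s)^{c'\lambda}$ with $c'>0$, so $\Lambda(J)<\infty$.

On the other hand, if $[s,t]$ meets $\mathcal C$, the terms of $S(s,t)$ are uniformly bounded and vanish unless $2^{-k}>t-s$. The Cantor measure therefore satisfies (3) for small $\lambda$, and $\Lambda(J)>0$. Thus zero is attainable for large $\sigma$ and unattainable for small $\sigma$, although $\mathbb P(X_t=0)=0$ for all $t$ and $\sigma$.

## 4 Application: the solar power model without thresholding

Let $\beta=\gamma=1/2$, and suppose that $p$ and $h$ are locally absolutely continuous on $\{h>0\}$. The period $[0,T]$ may include sunrise and sunset. For $0\le\varepsilon<1/2$, set $p^\varepsilon=\min(\max(p,\varepsilon h),(1-\varepsilon)h)$. Where $0<p^\varepsilon<h$, put $q^\varepsilon=p^\varepsilon/h$ and
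$$\theta^\varepsilon=\max\left(\theta_0,\ \frac{\sigma+|\dot q^\varepsilon|}{\min(q^\varepsilon,1-q^\varepsilon)}-\frac{\dot h}{h}\right),$$
where $\theta_0>0$ is the baseline speed. Ben Chaabane et al. (2023) use this choice with calibrated values of $\varepsilon$ between $0.067$ and $0.085$.

**Corollary 4.1.** *For every $\varepsilon\in[0,1/2)$, the model with data $(p^\varepsilon,h,\theta^\varepsilon)$ has a unique strong solution $X^\varepsilon$ starting from $p_0^\varepsilon$. The process $X^0$ has mean $p$, and it is on a boundary exactly when $p$ is. For solutions driven by the same Wiener process,*
$$\mathbb E|X_t^\varepsilon-X_t^0|\le2\varepsilon h_t\qquad(0\le t\le T).$$
*The left side equals $\varepsilon h_t$ whenever $p_t\in\{0,h_t\}$.*

*Proof.* The data satisfy (H) and (A′), so Theorem 2.1 gives the first two claims.

Let $d_t=\mathbb E|X^\varepsilon_t-X^0_t|$, which is continuous in $t$. If $p_t\le\varepsilon h_t$, then $d_t\le p_t^\varepsilon+p_t\le2\varepsilon h_t$, and $d_t=\varepsilon h_t$ when $p_t=0$. The case $p_t\ge(1-\varepsilon)h_t$ is symmetric.

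On a component of $\{\varepsilon h<p<(1-\varepsilon)h\}$, the two processes solve the same equation, with a common speed $\theta$. There $e^{\int\theta}d$ is constant by Lemma A.1, while $e^{\int\theta}h$ is nondecreasing because $\dot h+\theta h=a+\bar a\ge0$. Thus $d_t-2\varepsilon h_t\le(d_s-2\varepsilon h_s)^+$ for $s<t$ in the component. The right side tends to zero as $s$ decreases to the left endpoint. ∎

## 5 Conclusions

For the Jacobi-type model, (A) and (A′) characterize well-posedness and non-attainment, and the forecast need not be modified. For $1/2<\beta<1$, the criteria are exact at a fixed time, for countably many degenerate times, and when all noise levels are considered together. The condition on the distribution of the drift is optimal. For a general drift and one given noise level, the range $c_\beta\le\Lambda(J)\le C_\beta$ remains undecided.

## Appendix A: Existence and uniqueness

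Write $\Theta(s,t)=\int_s^t\theta_u\,du$, $U=X-p$, and $dM=\sqrt{2\sigma}X^\beta(h-X)^\gamma dW$. For $[s,t]\subset G$,
$$U_t=e^{-\Theta(s,t)}U_s+\int_s^te^{-\Theta(u,t)}dM_u. \tag{7}$$
By integration by parts, the stochastic integral equals
$$e^{-\Theta(s,t)}(M_t-M_s)+\int_s^t(M_t-M_u)\,\theta_ue^{-\Theta(u,t)}du.$$
The weights here are nonnegative and have total mass one. Therefore
$$|U_t|\le e^{-\Theta(s,t)}|U_s|+\operatorname{osc}_{[s,t]}M. \tag{8}$$

**Lemma A.1.** *Suppose that on $[s,t]$ we have $h>0$, the functions $p,h$ are absolutely continuous, $\theta$ is integrable, and $a,\bar a\ge0$ a.e. Then (1) has a unique strong solution on $[s,t]$ with $0\le X\le h$, from any starting point in $[0,h_s]$. For any two $[0,h]$-valued solutions driven by $W$, the process $e^{\Theta(s,\cdot)}|X-X'|$ is a martingale.*

*Proof.* The diffusion coefficient is $1/2$-Hölder in the state. Hence the bounded martingale $\Delta=e^{\Theta(s,\cdot)}(X-X')$ satisfies $d\langle\Delta\rangle\le C|\Delta|du$. A continuous semimartingale with $\int 1_{\{\Delta>0\}}\Delta^{-1}d\langle\Delta\rangle<\infty$ has zero local time at $0$ (Revuz and Yor 1999, Lemma IX.3.3). Tanaka's formula now gives the last claim and pathwise uniqueness.

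The equation for $Y=X/h$ is
$$dY=h^{-1}\big(a(1-Y)-\bar aY\big)du+\sqrt{2\sigma}\,h^{\beta+\gamma-1}Y^\beta(1-Y)^\gamma dW.$$
Extend its coefficients to $\mathbb R$ by projecting $Y$ onto $[0,1]$. In the deterministic clock $\int(1+(a+\bar a)/h)du$, they are bounded, measurable, and continuous in the state. Such an equation has a weak solution (Stroock and Varadhan 1979, Theorem 6.1.7). Outside $[0,1]$ the noise vanishes and the drift does not point outward, so no solution leaves $[0,1]$. Weak existence and pathwise uniqueness imply strong existence (Yamada and Watanabe 1971). ∎

Consider any solution and a component of $G$ whose left endpoint $l$ is not in $G$. Taking expectations in (7) and letting $s\downarrow l$ gives $\mathbb EX=p$ on that component. The same holds on a component containing $0$ if $x_0=p_0$. Under (A), the function $e^{\Theta(0,t)}(h_t-\mathbb EX_t)$ is nondecreasing on a component containing $0$. So $\mathbb EX_t<h_t$ on $G$ whenever (A) holds or $x_0=p_0$.

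**Lemma A.2.** *Let $X$ be a solution, and assume (A) or $x_0=p_0$. Then $\operatorname{ess\,inf}X_t=0$ for every $t\in G^+$.*

*Proof.* Otherwise $m=\operatorname{ess\,inf}X_t\in(0,h_t)$. Choose $\delta>0$ with $[m-\delta,m+4\delta]\subset(0,h_t)$. The continuous martingale
$$N_u=\mathbb E[X_t\mid\mathcal F_u]=p_t+e^{-\Theta(u,t)}U_u$$
is at least $m$. Take $s<t$ so close to $t$ that $\mathbb P(N_s<m+\delta)>0$, and that $|N-X|\le\delta$ and $h\ge m+4\delta$ on $[s,t]$. Then $d\langle N\rangle\ge c\,du$ while $N\le m+2\delta$, for some $c>0$.

Write $N_u-N_s=\widetilde W_{\langle N\rangle_u-\langle N\rangle_s}$, with a Brownian motion $\widetilde W$ independent of $\mathcal F_s$. With positive probability, $N_s<m+\delta$ and $\widetilde W$ reaches $-\delta$ before it reaches $\delta$ and before time $c(t-s)$. On this event $N$ falls below $m$ by time $t$, a contradiction. ∎

*Proof of Theorem 2.1(i).* Assume (A). On a component containing $0$, use Lemma A.1. On a component with left endpoint $l\notin G$, take $s_n\downarrow l$ and let $X^n$ start from $p_{s_n}$ at time $s_n$. Each $X^n$ has mean $p$. A variable with values in $[0,h_s]$ and mean $p_s$ has mean absolute deviation at most
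$$2\min(p_s,h_s-p_s), \tag{9}$$
which tends to zero as $s\downarrow l$.

For $m>n$, the process $|X^m-X^n|$ is a nonnegative supermartingale after $s_n$, with initial mean bounded by (9) at $s_n$. By the maximal inequality, $X^n$ converges in probability, uniformly on compact subintervals. The limit is adapted to $W$, solves (1), and has mean $p$.

Set $X=p$ off $G$. Then $M$ is a continuous martingale on $[0,T]$, and we check that $U$ is continuous. By (9), $U_s\to0$ almost surely along some sequence $s\downarrow l$. Hence (8) gives
$$|U_t|\le\operatorname{osc}_{[l,t]}M \tag{10}$$
on the component.

Next, let $r\notin G$ be the right endpoint of a component. By (A), the positive functions $e^{\Theta(s,\cdot)}p$ and $e^{\Theta(s,\cdot)}(h-p)$ are nondecreasing. One of $p$ and $h-p$ vanishes at $r$, so $\Theta(s,t)\to\infty$ as $t\uparrow r$. Letting $t\uparrow r$ and then $s\uparrow r$ in (8) gives $U_{r-}=0$.

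Thus $U1_{G_i}$ is continuous for each component $G_i$. If there are infinitely many components, their lengths tend to zero, and so does $\sup_{G_i}|U|$ by (10). Since the components are disjoint, the series $U=\sum_iU1_{G_i}$ converges uniformly. This proves existence.

For two solutions, Lemma A.1 gives $\mathbb E|X_t-X'_t|\le\mathbb E|X_s-X'_s|$ within a component. Letting $s$ decrease to the left endpoint proves uniqueness.

Conversely, suppose a solution with $x_0=p_0$ exists. For $[s,t]\subset G^+$,
$$0\le e^{\Theta(s,t)}\mathbb E[X_t\mid\mathcal F_s]=X_s+\int_s^te^{\Theta(s,u)}a_u\,du.$$
By Lemma A.2, the integral is nonnegative. Hence $a\ge0$ a.e., and $\bar a\ge0$ a.e. by symmetry. ∎

## Appendix B: Upper bound for hitting probabilities

We use the notation of Section 3. On an interval $I=[s_0,s_1]\subset J'$, set $Z_u=(\sigma h_{s_0}^{2\gamma})^{-\nu}e^{\Theta(s_0,u)}X_u$. Then
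$$dZ=\tilde f\,du+\sqrt{2v}\,Z^\beta dW,$$
where
$$\tilde f_u=e^{\Theta(s_0,u)}\Big(\frac{h_u}{h_{s_0}}\Big)^{2\gamma\nu}f_u,\qquad v_u=e^{\Theta(s_0,u)/\nu}\Big(\frac{h_u-X_u}{h_{s_0}}\Big)^{2\gamma}.$$
Given $\omega\in(1,2]$, uniform continuity provides $\delta_0\in(0,2^{-k_0}]$ and $\eta>0$ such that, whenever $|I|\le\delta_0$,
$$f/\omega\le\tilde f\le\omega f,\qquad v\le\omega,\qquad v\ge1/\omega\ \text{ when }Z\le\eta. \tag{11}$$

**Lemma B.1.** *There is $c_\beta>0$, depending only on $\beta$, such that*
$$\mathbb P(X\text{ has a zero in }[s,t]\cap J)\le Ce^{-c_\beta S(s,t)}\qquad(t\in J,\ s\le t),$$
*with $C$ independent of $s$ and $t$.*

*Proof.* Take $\omega=2$. At the cost of the constant $C$, we may increase $k_0$ so that (11) holds on $I=[t-2^{-k_0},t]$. Put $t_k=t-2^{-k}$. If $s<t_{k_0}$, then $S(s,t)=0$. The case $s=t$ follows by letting $s\uparrow t$. So assume $t_n\le s<t_{n+1}$ with $n\ge k_0$.

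Let $\Psi(z)=(1+z)^{1/\nu}-1$ and $w(z)=z(1+z)^{1/\nu-1}$. For $z\ge0$, direct calculation gives
$$(2^{1/\nu}-1)\psi\le\Psi\le w=\nu z\Psi',\qquad z^{2\beta}(\Psi')^2\le w,\qquad 0\le-z^{2\beta}\Psi''\le w/4.$$
For $r\in I$ and $t'\ge t$, define
$$z_u=(t'-u)^{-\nu}\Big(Z_u+\int_{u\wedge r}^r\tilde f\Big),\qquad H_u=e^{-\lambda_u\Psi(z_u)}.$$
Here $\lambda_u\in(0,1/8]$ is a smooth function with $-\dot\lambda_u\le\lambda_u/(4(t'-u))$. The drift of $z$ is at least $\nu z_u/(t'-u)$, and $d\langle z\rangle\le4z^{2\beta}du/(t'-u)$. By Itô's formula, the drift of $H$ is at most
$$\frac{\lambda_uH_u}{t'-u}\Big[\tfrac14\Psi-\nu z\Psi'+2z^{2\beta}\big(\lambda_u(\Psi')^2-\Psi''\big)\Big]\le\frac{\lambda_uH_u\,w}{t'-u}\Big[\tfrac14-1+\tfrac14+\tfrac12\Big]=0.$$
So $H$ is a bounded supermartingale.

Set $\lambda_0=1/10$, $\lambda_1=2^{1/4}\lambda_0<1/8$, $c_\beta=(\lambda_1-\lambda_0)(2^{1/\nu}-1)/2$, and $\zeta_k=2^{k\nu}Z_{t_k}$. For $k_0\le k<n$, use $H$ on $[t_k,t_{k+1}]$ with $r=t_{k+1}$, $t'=t$ and $\lambda_u=\lambda_0(2^{k+1}(t-u))^{1/4}$. Since $\Psi$ is increasing,
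$$\mathbb E\big[e^{-\lambda_0\Psi(\zeta_{k+1})}\mid\mathcal F_{t_k}\big]\le e^{-\lambda_1\Psi(\zeta_k+\xi_k(t)/2)}\le e^{-\lambda_0\Psi(\zeta_k)}e^{-c_\beta\psi(\xi_k(t))}.$$

On $[t_n,t]$, use $r=s$, $t'>t$ and $\lambda_u=\lambda_1$. Now $H=1$ at every zero of $X$ in $[s,t]$. Optional stopping, followed by $t'\downarrow t$, gives in the same way
$$\mathbb P(X\text{ has a zero in }[s,t]\mid\mathcal F_{t_n})\le e^{-\lambda_0\Psi(\zeta_n)}e^{-c_\beta\psi(\xi_n(s,t))}.$$
Successive conditioning proves the lemma. ∎

## Appendix C: Lower bound and proofs of the boundary criteria

Define
$$F(z)=\int_z^\infty\exp\big(-\omega\nu^2(y^+)^{1/\nu}\big)dy,\qquad z\in\mathbb R.$$
On $[0,\infty)$, this is a multiple of the classical absorption probability of the driftless constant elasticity diffusion. The function $F$ is positive, decreasing and convex. Its derivative is absolutely continuous, so Itô's formula applies to it. For $z>0$,
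$$\nu zF'+\omega^{-1}z^{2\beta}F''=0,\qquad F(z)\le Ce^{-z^{1/\nu}}. \tag{12}$$
Moreover, $|F'|/F\le K_0(1+|z|)^{1/\nu-1}$ on $\mathbb R$. This follows from l'Hôpital's rule at $+\infty$ and the fact that $F$ is affine on $(-\infty,0]$. Integrating this bound gives
$$F(z-m)\le e^{K\psi(m)}F(z)\qquad(m\ge0), \tag{13}$$
where $K=2\nu K_0$ depends only on $\beta$ and $\omega$.

We use two choices of a kernel $Q$:

- (a) $\beta\in[1/2,1)$, $\omega=2$, and $Q=C_\beta S$ with $C_\beta=\max(2^{\nu+1}K,c_\beta)$;
- (b) $\beta=1/2$, $\omega\in(1,2]$, and $Q(s,t)=\omega^2\int_{\min J'}^sf_u(t-u)^{-1}du$.

In both cases
$$Q(s,t)=o\big(1/(t-s)\big)\quad\text{as }s\uparrow t. \tag{14}$$
In case (a), this holds because $\psi(\xi_k(t))\le2^k(\int_{B_k(t)}f)^{1/\nu}=o(2^k)$. In case (b), it follows from dominated convergence.

**Lemma C.1.** *Let $I=[s_0,s_1]\subset J'$ have length at most $\delta_0$, and let $\rho$ be the first time in $I$ at which $Z\ge\eta$. Let $s_0\le s<t\le s_1$ with $t\in J$. For every stopping time $\tau$ with $s_0\le\tau\le\rho\wedge s$,*
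$$F\Big(\frac{Z_{s_0}}{(t-s_0)^\nu}\Big)\le\mathbb E\Big[e^{Q(\tau,t)}F\Big(\frac{Z_\tau}{(t-\tau)^\nu}\Big)\,\Big|\,\mathcal F_{s_0}\Big].$$

*Proof.* In case (a), for $u\in B_k(t)\cap[s_0,s]$, put
$$m_u=\int_{B_k(t)\cap[s_0,u]}\tilde f,\qquad z_u=\frac{Z_u-m_u}{(t-u)^\nu},\qquad\Gamma_u=\exp\Big(C_\beta\sum_{k_0\le j<k}\psi(\xi_j(t))\Big)F(z_u).$$
Within a block, $Z-m$ is a martingale, so $F(z_u)$ has drift
$$\frac1{t-u}\Big[\nu z_uF'(z_u)+v_u\Big(\frac{Z_u}{(t-u)^\nu}\Big)^{2\beta}F''(z_u)\Big].$$
This is nonnegative before $\rho$. For $z_u>0$, use (11), (12) and $m_u\ge0$. For $z_u\le0$, both terms are nonnegative.

Next, $m_u/(t-u)^\nu\le2^{\nu+1}\xi_k(u,t)$. By (13) and (2),
$$F(z_u)\le e^{C_\beta\psi(\xi_k(u,t))}F\big(Z_u/(t-u)^\nu\big).$$
Hence the jumps of $\Gamma$ between blocks are nonnegative, and $\Gamma_u\le e^{Q(u,t)}F(Z_u/(t-u)^\nu)$. The stopped process $\Gamma_{\cdot\wedge\rho}$ is therefore a bounded submartingale on $[s_0,s]$. Since $\Gamma_{s_0}\ge F(Z_{s_0}/(t-s_0)^\nu)$, optional stopping gives the claim.

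In case (b), $F(z)=e^{-\omega z}/\omega$ for $z\ge0$. The process
$$\Gamma_u=\exp\Big(\omega\int_{s_0}^u\frac{\tilde f_y}{t-y}dy\Big)F\Big(\frac{Z_u}{t-u}\Big)$$
has drift $\omega(\omega v_u-1)Z_u\Gamma_u/(t-u)^2$, which is nonnegative before $\rho$. The same argument applies. ∎

*Proof of Theorem 3.1(i).* Choose $J$ containing $t$. Condition (4) is equivalent to $\sum_k\xi_k(t)<\infty$, and hence to $S(t,t)<\infty$. If it fails, Lemma B.1 gives $\mathbb P(X_t=0)=0$.

If it holds, apply Lemma C.1 in case (a), with $I=[t-\delta,t]$ and $\tau=\rho\wedge s$. Letting $s\uparrow t$ gives
$$F(Z_{t-\delta}\delta^{-\nu})\le e^{Q(t,t)}\big[F(0)\,\mathbb P(X_t=0\mid\mathcal F_{t-\delta})+F(\eta\delta^{-\nu})\big].$$
Choose $\delta\le\delta_0$ so that $e^{Q(t,t)}F(\eta\delta^{-\nu})<F(0)/2$. By Lemma A.2, the left side exceeds $F(0)/2$ with positive probability. Hence $\mathbb P(X_t=0)>0$. ∎

**Lemma C.2.** *In either case (a) or (b), suppose that an atomless probability measure $\mu$ on $J$ satisfies*
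$$R=\sup_{s\in J}\int_{\{t>s\}}e^{Q(s,t)}\mu(dt)<\infty.$$
*Then $X$ has a zero in $J$ with positive probability.*

*Proof.* Split $J$ into $n$ intervals of length $\delta=|J|/n$. By (12), we can take $n$ so large that $\delta\le\delta_0$ and $RF(\eta\delta^{-\nu})\le F(0)/(2n)$. One of these intervals, $I=[s_0,s_1]$, has $\mu(I)\ge1/n$. By Lemma A.2 and monotone convergence, the event
$$\mathcal A=\Big\{\int_IF\big(Z_{s_0}/(t-s_0)^\nu\big)\mu(dt)>\frac{3F(0)}{4n}\Big\}\in\mathcal F_{s_0}$$
has positive probability.

Let $0<\eta'<\eta$, and let $\tau$ be the first time in $I$ at which $Z\notin(\eta',\eta)$. For $t\in(s_0,s_1]$, apply Lemma C.1 to $\tau\wedge s$ and let $s\uparrow t$. The contribution of $\{\tau>s\}$ is at most $e^{Q(s,t)}F(\eta'/(t-s)^\nu)$, which tends to zero by (12) and (14). Therefore
$$F\Big(\frac{Z_{s_0}}{(t-s_0)^\nu}\Big)\le\mathbb E\Big[1_{\{\tau<t\}}e^{Q(\tau,t)}\Big(F(0)1_{\{\min_IZ\le\eta'\}}+F(\eta\delta^{-\nu})\Big)\,\Big|\,\mathcal F_{s_0}\Big].$$
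Integrating over $\mathcal A$ and then with respect to $\mu$ on $I$, we get
$$\frac{3F(0)}{4n}\mathbb P(\mathcal A)\le RF(0)\,\mathbb P(\min_IZ\le\eta')+\frac{F(0)}{2n}\mathbb P(\mathcal A).$$
Letting $\eta'\downarrow0$ gives $\mathbb P(\min_IZ=0)\ge\mathbb P(\mathcal A)/(4nR)>0$. ∎

*Proof of Theorem 3.1(ii).* Suppose that $X$ has a zero in $J$ with positive probability. By Lemma B.1, the conditional law of the first such zero satisfies (3) with $\lambda=c_\beta$. Thus $\Lambda(J)\ge c_\beta$.

Now suppose that (3) holds with $\lambda>C_\beta$. If $\mu$ has an atom at $t$, then $S(t,t)<\infty$ and part (i) applies. Otherwise, uniformly in $s\in J$,
$$\int_{\{t>s\}}e^{C_\beta S(s,t)}\mu(dt)\le C'\int_{\{t>s\}}\mu([s,t])^{-C_\beta/\lambda}\mu(dt)\le C'\int_0^1y^{-C_\beta/\lambda}dy<\infty.$$
Lemma C.2 completes the proof. ∎

*Proof of Theorem 2.1(ii).* Here $\nu=1$, and the condition reads $f\ge1$ a.e.

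Suppose it holds. By Theorem 3.1(i), almost surely $X_s>0$ at every rational $s\in G^+$. We continue with McKean's classical argument. From time $s$ until the next zero, $\log X+\Theta(s,\cdot)$ has drift $(a-\sigma(h-X)^{2\gamma})/X\ge0$. A zero within the same component of $G$ would force its local martingale part to tend to $-\infty$. This is impossible for a time-changed Brownian motion.

Suppose instead that $f<1$ on a set of positive measure. By Lebesgue's differentiation theorem, there are $\kappa<1$, $r_0>0$ and a set $E\subset G^+$ of positive measure such that
$$A_t(r):=\int_{t-r}^tf_u\,du\le\kappa r\qquad(t\in E,\ r\le r_0).$$
Choose $J$ and $k_0$ with $|E\cap J|>0$ and $|J'|\le r_0$. We integrate by parts as in Hong and Mytnik (2026, Lemma 3.3). For $s\in J$ and $t\in E\cap J$ with $s<t$,
$$\int_{\min J'}^s\frac{f_u}{t-u}du\le\int_{t-s}^{r_0}\frac{dA_t(r)}r\le\kappa+\kappa\log\frac{r_0}{t-s}.$$
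Use case (b) with $\omega^2\kappa<1$, so that $e^{Q(s,t)}\le C(t-s)^{-\omega^2\kappa}$. Lemma C.2 applies to normalized Lebesgue measure on $E\cap J$, and $X$ has a zero with positive probability. The statement about both boundaries follows by symmetry. ∎

## Appendix D: Proof of Theorem 3.3

Assume (5), and suppose for a contradiction that $\mu$ satisfies (3) for some $\lambda>0$. The idea is that $\mu$ must spread over many intervals, and there are too few small values of $f$ to fill them all.

Write $\mu_k(t)=\mu([t-2^{-k},t])$. Taking $s=t-2^{-k-1}$ in (3) gives
$$\sum_{l=k_0}^k\psi(\xi_l(t))\le\lambda^{-1}\log\big(C/\mu_{k+1}(t)\big). \tag{15}$$

*Step 1: a divergent series.* For $i\ge0$, let $u_i$ be the supremum of the $u\in[0,1]$ with $D(u)\le2^{-i}$, or zero if there is none. Set
$$E_i=\{t\in J':f_t<u_i\},\qquad y_i=2^{i(\nu-1)}u_i/4.$$
Then $|E_i|\le2^{-i}$. Integrating the inequality
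$$D^{1-\nu}\le1+2^{\nu-1}\sum_{i\ge0}2^{i(\nu-1)}1_{\{D\le2^{-i}\}}$$
over $[0,1]$ and using (5), we obtain $\sum_iy_i=\infty$.

Call $t\in J$ *$(i,k)$-bad* if $|B_k(t)\cap E_i|>2^{-k-2}$. If $t$ is not $(i,k)$-bad, then $f\ge u_i$ on at least half of $B_k(t)$, so
$$\xi_k(t)\ge2^{(k-i)(\nu-1)}y_i. \tag{16}$$
No point is $(k+2,k)$-bad. Hence $S(t,t)=\infty$ for every $t\in J$, and $\mu$ has no atoms by (3).

*Step 2: counting bad points.* Let $V$ be a half-open dyadic interval of length $2^{-k}$. For $t\in V$ we have $\mu_k(t)\ge\mu(V\cap(-\infty,t])$. Consequently,
$$\mu\{t\in V:\mu_k(t)\le b\}\le b\qquad(b>0). \tag{17}$$
If $V$ contains an $(i,k)$-bad point, then $V$ and its left neighbor together meet $E_i$ in measure greater than $2^{-k-2}$. There are at most $2^{k-i+3}$ such intervals. Therefore
$$\mu\{t:t\text{ is }(i,k)\text{-bad},\ \mu_k(t)\le b\}\le2^{k-i+3}b. \tag{18}$$

*Step 3: choosing a scale for each point.* Since $\mu$ is atomless, there is $i_0\ge k_0$ with $\mu_{i_0}\le2^{-5}$ everywhere. For $i\ge i_0$, define
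$$j_i(t)=\min\{j\ge0:\mu_{i+j+1}(t)>2^{-2j-7}\}.$$
Summing (17) over the dyadic intervals meeting $J$ gives $\mu\{j_i>j\}\le(2^{i+j+1}|J|+2)2^{-2j-7}$. So $j_i$ is finite $\mu$-a.e.

If $j_i(t)=j$, then $\mu_{i+j}(t)\le2^{-2j-5}$. This follows from minimality when $j\ge1$, and from the choice of $i_0$ when $j=0$. Let $\Omega_i$ be the set of $t\in J$ such that $j_i(t)<\infty$ and $t$ is not $(i,i+j_i(t))$-bad. By (18),
$$\mu(\Omega_i)\ge1-\sum_{j\ge0}2^{j+3}\,2^{-2j-5}=\frac12.$$

*Step 4: the contradiction.* Fix $t\in J$ and $j\ge0$. Let $\mathcal I$ be any nonempty finite set of indices $i\ge i_0$ with $t\in\Omega_i$ and $j_i(t)=j$. For $k=\max\mathcal I+j$, we have $\mu_{k+1}(t)>2^{-2j-7}$. By (2), (16) and (15),
$$2^{j(\nu-1)/\nu}\sum_{i\in\mathcal I}\psi(y_i)\le\sum_{i\in\mathcal I}\psi(\xi_{i+j}(t))\le C'(j+1),$$
where $C'$ does not depend on $t$, $j$ or $\mathcal I$. Since $\nu>1$, summing over $j$ gives
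$$\sum_{i\ge i_0}\psi(y_i)1_{\Omega_i}(t)\le C'\sum_{j\ge0}(j+1)2^{-j(\nu-1)/\nu}<\infty.$$
Integrating with respect to $\mu$ and using Step 3, we get $\sum_i\psi(y_i)<\infty$. This contradicts $\sum_iy_i=\infty$. Hence $\Lambda(J)=0$, and Theorem 3.1(ii) shows that $X$ almost surely has no zero in $J$.

*Optimality.* Suppose that the integral in (5) is finite. Let $f^*$ be the nonincreasing rearrangement of $f$ on $J'$, extended by $1$ elsewhere. Take the data (6) with $a=\sigma^\nu f^*$. They have the same function $D$.

Let $t=\max J$. If $s\in J'$ and $f^*_s>u$, then $t-s\ge D(u)$. By Tonelli's theorem,
$$\int_{J'}\frac{\min(f_s^*,1)}{(t-s)^\nu}ds\le\frac1{\nu-1}\int_0^1D(u)^{1-\nu}du<\infty.$$
Also $D(1)>0$, so $f^*\le1$ on a left neighborhood of $t$. Thus (4) holds, and $\mathbb P(X_t=0)>0$. ∎
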